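# Iterative Randomized Rounding Is Universal: A Characterization of Asymptotically Integral Configuration LPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding the configuration LP of a *separable assignment problem* (SAP) independently, bin by bin, loses a factor of $1-1/e$. Doron-Arad, Kulik and Shachnai showed that this loss disappears for one variant, cardinality constrained multiple knapsack with many identical bins, if the LP is solved again after every few bins. We determine all variants for which the loss can be removed.

Fix any hereditary class of bin constraints, and consider instances with any number of bin types, each present in many copies. We prove that the integrality gap tends to $1$ with the number of copies if and only if the class has a *sampling property*: a random $p$-fraction of a set that fits in $\ell$ bins almost fits, fractionally, in $p\ell$ bins. When the property fails, three bin types already exhibit a gap. When it holds, one fixed form of iterative randomized rounding turns any $\beta$-approximation for a single bin into a $(\beta-\varepsilon)$-approximation for the whole instance. As an application, we obtain ratio $1-\varepsilon$ when each bin type has its own values, its own knapsack constraint and two matroid constraints.

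## 1 Introduction

In a separable assignment problem, every bin comes with item values and a downward closed family of item sets that it can hold, called its *configurations*. One seeks disjoint configurations, one per bin, of maximum total value. Restricting the families gives a *variant* of SAP. Knapsack constraints, for example, give the generalized assignment problem (GAP).

Fleischer, Goemans, Mirrokni and Sviridenko [15] solve the configuration LP and draw a configuration for each bin independently. This loses a factor of about $1-1/e$ even when all bins are identical and hold one item each. For unrestricted families the loss is unavoidable, since SAP with identical bins contains maximum coverage [12].

Doron-Arad, Kulik and Shachnai [9] asked whether it helps to fill a few bins at a time and solve the LP again. They proved that this gives ratio $1-\varepsilon$ for cardinality constrained multiple knapsack (CMK) with sufficiently many identical bins. Their proof describes the configuration polytope approximately by a constant number of inequalities, called a *linear structure*. Such a description has to be built for each variant separately, and nothing follows when none is available. This leaves the following question.

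> For which SAP variants can the configuration LP be rounded with vanishing loss, and does iterative randomized rounding succeed on all of them?

We answer both parts for instances in which every bin has many copies. The number of different bins, the number of items and the size of a configuration are unrestricted.

### 1.1 Related Work

Given a $\beta$-approximation for a single bin, SAP can be approximated within $(1-1/e)\beta$ [15] and within $1-e^{-\beta}-\varepsilon$ [5]. A fast algorithm with the latter ratio was given recently [16]. For GAP, the ratio $1-1/e$ can be slightly improved [13].

Iterative randomized rounding of configuration LPs was introduced for vector bin packing [20], building on the subset oblivious algorithms of [3]. It was brought to maximization in [9], the work closest to ours. These papers, and [8] for two-dimensional multiple knapsack, use the packability of random subsets as a tool for particular problems. We show that a weak form of it is necessary and sufficient in general. Rounding in small steps also underlies the nibble method [22], which in its classical form needs bounded set sizes and small codegrees. Random subsets in $k$-fold matroid unions are studied in [1].

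*Exact* integrality of the configuration LP is equivalent to the existence of a Walrasian equilibrium [4], for which gross substitutes valuations form a maximal domain [18]. Approximate equilibria exist when buyers and goods are both replicated [23]. In our setting only the bins are replicated, so that averaging argument does not apply.

### 1.2 Our Results

A class of bin constraints is *hereditary* if it is closed under deleting and renaming items. Bins of the same *type* have the same constraint and values. The *multiplicity* of an instance is the least number of bins of any type. A class is *asymptotically integral* if, for every $\varepsilon>0$, all its instances $\mathcal I$ of sufficiently large multiplicity satisfy $\mathrm{OPT}(\mathcal I)\ge(1-\varepsilon)\mathrm{LP}(\mathcal I)$.

**Theorem 1.1.** *For a hereditary class $\mathcal K$, the following are equivalent.*

1. *$\mathcal K$ is asymptotically integral.*
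2. *$\mathcal K$ is asymptotically integral on instances with three types.*
3. *$\mathcal K$ has the sampling property (Definition 2.1).*
4. *For every choice of its parameter $\varepsilon$, Algorithm 1 with optimal LP solutions has expected value at least $(1-12\varepsilon)\mathrm{LP}(\mathcal I)$ on all instances of sufficiently large multiplicity.*

Thus a proof that nearly lossless roundings exist, however non-constructive, always yields an algorithm.

**Theorem 1.2.** *Let $\mathcal K$ satisfy these conditions, and suppose that its single bin problem has a polynomial time $\beta$-approximation. For every $\varepsilon>0$ there is $m_0$ such that, on instances of multiplicity at least $m_0$, a solution of expected value at least $(\beta-\varepsilon)\mathrm{LP}(\mathcal I)$ can be found in time $2^{O(\varepsilon^{-4})}|\mathcal I|^{O(1)}$.*

Condition 3 concerns a single type, independent sampling and fractional packings, so it can be checked directly. We do this for a class much larger than that of [9].

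**Theorem 1.3.** *Suppose that each type is constrained by one knapsack and two matroids, given by independence oracles. For every $\varepsilon>0$, on instances of multiplicity at least $m_0(\varepsilon)$, a solution of expected value at least $(1-\varepsilon)\mathrm{LP}(\mathcal I)$ can be found in time $f(\varepsilon)|\mathcal I|^{O(1)}$.*

CMK is the case of one type and one uniform matroid. To our knowledge, the best previous ratio for the instances of Theorem 1.3 was $1-1/e-\varepsilon$. We have not optimized any dependence on $\varepsilon$. When the sampling property fails, Theorem 1.1 gives an integrality gap; it makes no claim of computational hardness.

### 1.3 Technical Overview

**The Algorithm.** We modify the algorithm of [9] by solving the LP on many independent sparse samples of the remaining items. Appendix A shows that some modification is needed.

**High Level Analysis.** The sampling property concerns independent samples, whereas the algorithm removes whole configurations. To connect the two, reveal a random set item by item, and call a member *predictable* if its conditional probability was not tiny. If few members are predictable, then a union of many independent copies is close to an independent sample. Any set chosen inside a sparse sample has few predictable members, because it has high entropy. Hence the remaining items always resemble an independent sample.

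**From Integrality to Sampling.** The converse is harder, since an integrality assumption gives no control over *which* items a type receives. Two instances with three types give a random way to halve a packable set. It is slightly correlated with independent noise, and it separates any two items with constant probability.

We halve repeatedly. At some step the entropy per item grows by only $O(1)$, so the new half is nearly tight for a submodular function. Nearly tight sets are closed under boundedly many unions and intersections. A Fourier argument builds an almost independent sample from such halves. That sample is then nearly tight as well, which forces the current set to have few predictable members. Unions of copies of this set give the required packing.

**Credits.** The item-by-item coupling follows Marton [21], and is related to entropy proofs of Poisson approximation [19] and to Gilmer's analysis of unions [17]. Inequality (2) below is the usual entropy bound for spread distributions, in the sense of [2]. We also use the convex decomposition argument of Carr and Vempala [6] and the shifting idea of [14].

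### 1.4 Organization

Section 2 fixes notation. Section 3 states the algorithm and derives its guarantee from three lemmas, which are proved in Section 4. Section 5 completes the proof of Theorem 1.1, and Section 6 proves Theorem 1.3.

## 2 Preliminaries

A *bin constraint* is a nonempty downward closed family $\mathcal C$ of subsets of a finite set $E$. A set is *$\ell$-packable* if it is a union of $\ell$ members of $\mathcal C$. The *single bin problem* is to maximize a given nonnegative additive function over $\mathcal C$.

An instance $\mathcal I$ of a class $\mathcal K$ has an item set $I$ and a finite set of types. Type $t$ has a constraint $\mathcal C_t\in\mathcal K$ on a set $E_t\subseteq I$, values $v_t:E_t\to\mathbb R_{\ge0}$, and $m_t$ bins. The bins are listed explicitly. For $R\subseteq I$ and $\bar\ell=(\ell_t)\ge0$, let $\mathrm{LP}(R,\bar\ell)$ be the value of
$$\max\sum_{t,C}x_{t,C}\,v_t(C)\quad\text{s.t.}\quad \sum_Cx_{t,C}=\ell_t\ \ \forall t,\qquad\sum_{t,\,C\ni i}x_{t,C}\le1\ \ \forall i,\qquad x\ge0,$$
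where $C$ ranges over the members of $\mathcal C_t$ contained in $R$. Put $\mathrm{LP}(\mathcal I)=\mathrm{LP}(I,\bar m)$.

This value is monotone in both arguments and superadditive over disjoint item sets. It satisfies $\mathrm{LP}(R,a\bar\ell)\ge a\,\mathrm{LP}(R,\bar\ell)$ for $0\le a\le1$. For a single type, deleting a set $D$ of items lowers it by at most $v(D)$.

A *$p$-sample* $S^{(p)}$ of $S$ contains each item of $S$ independently with probability $p$.

**Definition 2.1.** A class has the *sampling property* if for all $p,\varepsilon\in(0,1)$ there is $\ell_0$ such that the following holds. For every constraint in the class, every $\ell\ge\ell_0$, every $\ell$-packable set $S$ and all values $v\ge0$, the single-type LP satisfies
$$\mathbb E\,\mathrm{LP}(S^{(p)},p\ell)\ge(1-\varepsilon)\,p\,v(S).$$

**Lemma 2.2 ([15]).** *Given a polynomial time $\beta$-approximation for the single bin problem, a $(\beta-\varepsilon)$-approximate solution of the configuration LP can be found in time polynomial in $|\mathcal I|$ and $1/\varepsilon$.*

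**Entropy.** We use natural logarithms. The binary entropy function satisfies $h(x)\le x\ln(e/x)$. For a random set $A\subseteq[n]$, define
$$\pi_i=\Pr(i\in A\mid A\cap[i-1]),\qquad \mathrm{pred}_\delta(A)=\{i\in A:\pi_i>\delta\}.$$
By the chain rule,
$$H(A\cap[k])=\sum_{i\le k}\mathbb E\,h(\pi_i).\tag{1}$$
If a random set $X$ is contained in a $p$-sample, then $\Pr(X=B)\le p^{|B|}$ for every $B$. Hence
$$H(X)\ge\ln(1/p)\,\mathbb E|X|.\tag{2}$$
Gibbs' inequality states that $H(X\mid Y)\le\mathbb E\ln(1/\mu_Y(X))$ for any family of distributions $\mu_y$.

We often sort items so that $v_1\ge\dots\ge v_n\ge v_{n+1}=0$ and prove an inequality for every prefix $[k]$. *Summing over prefixes* means adding these inequalities with coefficients $v_k-v_{k+1}$.

## 3 The Algorithm

Let $\varepsilon\le1/20$ with $1/\varepsilon\in\mathbb N$. Put
$$J=\varepsilon^{-2},\quad N=\lceil\exp(4\varepsilon^{-4})\rceil,\quad p=1/N,\quad\alpha_j=(1-\varepsilon)^{j-1},\quad b^j_t=\lfloor\varepsilon p\alpha_jm_t\rfloor.$$

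> **Algorithm 1: Iterative Randomized Rounding on Samples**
>
> 1. Set $S_0=I$.
> 2. For $j=1,\dots,J$:
>    - Repeat $N$ times, independently: draw a $p$-sample $R$ of $S_{j-1}$, find a solution $x$ of $\mathrm{LP}(R,\bar b^j/\varepsilon)$, and for each type $t$ draw $b^j_t$ independent configurations with probabilities proportional to $x_{t,C}$.
>    - Obtain $S_j$ from $S_{j-1}$ by removing all items in these configurations.
> 3. Return the drawn configurations, keeping each repeated item in just one of them.

At most $\sum_j\varepsilon\alpha_jm_t\le m_t$ bins of type $t$ are used, so the output is feasible. Let $V$ be its value, and assume that all LP solutions are $\beta'$-approximate.

**Main Lemmas.** The first lemma says that little is lost within an iteration.

**Lemma 3.1.** $\displaystyle \mathbb E V\ge\beta'(1-2\varepsilon)\,\varepsilon N\sum_{j=1}^J\mathbb E\,\mathrm{LP}\big(S_{j-1}^{(p)},\bar b^j/\varepsilon\big)$.

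The second says that the remaining items almost contain an independent sample. It holds for every SAP instance.

**Lemma 3.2.** *For every $u:I\to\mathbb R_{\ge0}$ and $j\le J$, the set $S_{j-1}$ can be coupled with an $\alpha_j$-sample $X_j$ of $I$ so that $\mathbb E\,u(X_j\setminus S_{j-1})\le2\varepsilon^2u(I)$.*

The third extends the sampling property to many types. Fix an optimal solution $x^*$ of $\mathrm{LP}(\mathcal I)$. Let $y_{it}=\sum_{C\ni i}x^*_{t,C}$ and $u(i)=\sum_ty_{it}v_t(i)$, so that $u(I)=\mathrm{LP}(\mathcal I)$.

**Lemma 3.3.** *Let $\mathcal K$ have the sampling property and let $r\in(0,1)$. Suppose that the multiplicity is sufficiently large in terms of $\mathcal K,r,\varepsilon$. If $X,X'\subseteq I$ are jointly distributed and $X'$ is an $r$-sample of $I$, then*
$$\mathbb E\,\mathrm{LP}(X,r\bar m)\ge(1-6\varepsilon)\,r\,\mathrm{LP}(\mathcal I)-\mathbb E\,u(X'\setminus X).$$

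Together they give the guarantee of the algorithm.

**Lemma 3.4.** *If $\mathcal K$ has the sampling property and the multiplicity is sufficiently large in terms of $\mathcal K$ and $\varepsilon$, then $\mathbb EV\ge\beta'(1-12\varepsilon)\mathrm{LP}(\mathcal I)$.*

*Proof.* For large multiplicity, $\bar b^j/\varepsilon\ge(1-\varepsilon)p\alpha_j\bar m$ for all $j\le J$. Intersect both sets of Lemma 3.2 with the same independent $p$-sample of $I$, and apply Lemma 3.3 with $r=p\alpha_j$. This gives
$$\mathbb E\,\mathrm{LP}\big(S_{j-1}^{(p)},\bar b^j/\varepsilon\big)\ge(1-\varepsilon)\,p\,\big((1-6\varepsilon)\alpha_j-2\varepsilon^2\big)\mathrm{LP}(\mathcal I).$$
We have $Np=1$, $\sum_j\varepsilon\alpha_j\ge1-\varepsilon$ and $2\varepsilon^3J=2\varepsilon$. Lemma 3.1 therefore yields $\mathbb EV\ge\beta'(1-3\varepsilon)(1-9\varepsilon)\mathrm{LP}(\mathcal I)$. ∎

Taking $\beta'=1$ proves $3\Rightarrow4$ in Theorem 1.1. The implications $4\Rightarrow1\Rightarrow2$ are immediate, and Section 5 proves $2\Rightarrow3$. Theorem 1.2 follows from Lemmas 2.2 and 3.4 after rescaling $\varepsilon$.

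## 4 The Analysis

### 4.1 Unions of Unpredictable Sets

**Lemma 4.1.** *Let $A\subseteq[n]$ be random with $\Pr(i\in A)\le y$ for all $i$. Let $\delta>0$, and let $N$ be any positive integer with $Ny\le q\le1$. The union $U$ of $N$ independent copies of $A$ can be coupled with a $q$-sample $Y$ of $[n]$ so that, for all $i$,*
$$\Pr(i\in U\setminus Y)\le\sqrt{\delta q}+N\Pr(i\in\mathrm{pred}_\delta(A)).$$

*Proof.* Generate all sets item by item. At item $i$, let $\pi_{s,i}$ be the conditional probability for copy $s$, and put $a=1-\prod_s(1-\pi_{s,i})\le\sum_s\pi_{s,i}$. Draw a fresh uniform $\omega\in[0,1]$. Put $i$ in $Y$ if $\omega\le q$, and in $U$ if $\omega\le a$. In the latter case, choose the copies containing $i$ from their conditional law given $i\in U$.

Then $Y$ is a $q$-sample and the copies have the correct joint law. Moreover,
$$\Pr(i\in U\setminus Y)=\mathbb E(a-q)^+\le\mathbb E\Big(\sum_s\pi_{s,i}\mathbb 1_{\pi_{s,i}\le\delta}-q\Big)^++N\,\mathbb E[\pi_i\mathbb 1_{\pi_i>\delta}].$$
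The inner sum has independent terms, mean at most $q$ and variance at most $\delta q$. So the first term is at most $\sqrt{\delta q}$. The second equals $N\Pr(i\in\mathrm{pred}_\delta(A))$. ∎

**Lemma 4.2.** *Let $A$ be contained in a $p$-sample of $[n]$, let $u_1\ge\dots\ge u_n\ge0$, and let $\delta>ep$. Then*
$$\mathbb E\,u(\mathrm{pred}_\delta(A))\le \frac{p\,u([n])}{\ln(\delta/(ep))}.$$

*Proof.* Apply (1) and (2) to $A\cap[k]$ and use $h(x)\le x\ln(e/x)$. This gives $\sum_{i\le k}\mathbb E\big[\pi_i\ln\frac{\pi_i}{ep}\big]\le0$. The function $x\ln\frac x{ep}$ has minimum $-p$, so it is at least $x\mathbb 1_{x>\delta}\ln\frac\delta{ep}-p$. Hence
$$\ln\tfrac\delta{ep}\cdot\mathbb E|\mathrm{pred}_\delta(A)\cap[k]|\le pk.$$
Sum over prefixes. ∎

### 4.2 The Proofs of Lemmas 3.1 and 3.2

Condition on the first $j-1$ iterations. Let $A_s$ be the union of the configurations drawn in repetition $s$ of iteration $j$. Given its sample $R$, a repetition draws each item at most $\varepsilon$ times in expectation. Therefore $A_1,\dots,A_N$ are independent and identically distributed, each lies in a $p$-sample of $I$, and $\Pr(i\in A_s)\le\varepsilon p$.

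*Proof of Lemma 3.1.* Given $R$, the configurations of one repetition have expected total value at least $\varepsilon\beta'\mathrm{LP}(R,\bar b^j/\varepsilon)$, counting repeated items. Condition further on one of these configurations containing $i$. Another configuration of the same repetition contains $i$ with probability at most $\varepsilon$. Another repetition contains $i$ with probability at most $N\varepsilon p=\varepsilon$. Different iterations use disjoint items, so each occurrence is the only one with probability at least $1-2\varepsilon$. ∎

*Proof of Lemma 3.2.* Sort the items by $u$, and let $U_j=\bigcup_sA_s$. Apply Lemmas 4.1 and 4.2 with $q=\varepsilon$ and $\delta=\sqrt p$. Conditionally on the past, we obtain an $\varepsilon$-sample $Y_j$ of $I$ with
$$\mathbb E\,u(U_j\setminus Y_j)\le\Big(p^{1/4}+\frac1{\frac12\ln N-1}\Big)u(I)\le2\varepsilon^4u(I).$$
The conditional law of $Y_j$ does not depend on the past, so $Y_1,Y_2,\dots$ are independent. Thus $X_j=I\setminus\bigcup_{k<j}Y_k$ is an $\alpha_j$-sample. Finally, $X_j\setminus S_{j-1}\subseteq\bigcup_{k<j}(U_k\setminus Y_k)$ and $j\le\varepsilon^{-2}$. ∎

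### 4.3 The Proof of Lemma 3.3

We draw far too many configurations and then resolve the conflicts independently for each item. Let $\Lambda=\varepsilon^{-3}$, $G=\varepsilon^{-4}$ and $\ell_t=\lfloor\varepsilon m_t\rfloor$. For every type $t$ and $g\in[G]$, independently, let $B_{t,g}$ be the union of $\ell_t$ independent configurations drawn with probabilities $x^*_{t,C}/m_t$. For large multiplicity,
$$(1-2\varepsilon)\,\varepsilon y_{it}\le\Pr(i\in B_{t,g})\le\varepsilon y_{it}.$$

Delete from all these sets every item lying in more than $(1+2\varepsilon)\Lambda$ of them. Given $i\in B_{t,g}$, the number of other sets containing $i$ has mean and variance at most $\Lambda$. By Chebyshev's inequality, $i$ is deleted with conditional probability at most $\varepsilon$.

Let $q=1/((1+2\varepsilon)\Lambda)$. Independently assign each item to at most one of the sets containing it, choosing each with probability exactly $q$. Let $D_{t,g}$ be the items assigned to $B_{t,g}$. These sets are disjoint, and given all the sets $B$, each $D_{t,g}$ is a $q$-sample of $B_{t,g}$.

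For a fixed $W\subseteq I$, define
$$\Phi(W)=\mathbb E\sum_{t,g}\mathrm{LP}_t(W\cap D_{t,g},\,rq\ell_t),$$
where $\mathrm{LP}_t$ is the LP of type $t$ alone. Since $Gq\ell_t\le m_t$, we have $\mathrm{LP}(W,r\bar m)\ge\Phi(W)$. Since $\sum_g\Pr(i\in D_{t,g})\le y_{it}$, we also have $\Phi(W)\ge\Phi(W')-u(W'\setminus W)$ for all $W,W'$.

It remains to bound $\mathbb E\,\Phi(X')$. With $X'$ independent of the construction, $X'\cap D_{t,g}$ is an $rq$-sample of the $\ell_t$-packable set $B_{t,g}$. The sampling property gives
$$\mathbb E\,\Phi(X')\ge(1-\varepsilon)\,rq\sum_{t,g}\mathbb E\,v_t(B_{t,g})\ge\frac{(1-\varepsilon)^2(1-2\varepsilon)}{1+2\varepsilon}\,r\,u(I)\ge(1-6\varepsilon)\,r\,\mathrm{LP}(\mathcal I).\qquad∎$$

## 5 From Integrality to Sampling

Assume condition 2 of Theorem 1.1, and fix a constraint in $\mathcal K$. Let $\eta\in(0,1/6]$ and $\theta=(1-\eta)/2\ge5/12$. Let $m_0(\eta)$ be a multiplicity from which all three-type instances satisfy $\mathrm{OPT}\ge(1-\eta)\mathrm{LP}$. We choose $\eta$ last. The constants $c$, $\kappa$ and $L_0$ below do not depend on it.

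### 5.1 Halving a Packable Set

**Lemma 5.1.** *Let $A$ be $2\ell$-packable, where $\ell\ge m_0(\eta)$. Let $M$ be a matching on $\mathbb Z_3\times A$ whose pairs have distinct first coordinates. There are random $\ell$-packable sets $Z_0,Z_1,Z_2\subseteq A$ with $\Pr(i\in Z_t)=\theta$ for all $i,t$, such that no pair $\{(t,i),(t',i')\}\in M$ has both $i\in Z_t$ and $i'\in Z_{t'}$.*

*Proof.* Take three types with $\ell$ bins each. Type $t$ has a copy, on $\{t\}\times A$, of the constraint restricted to $A$. Identify the items matched by $M$. Since $\mathcal K$ is hereditary, this is an instance of $\mathcal K$.

Partition each copy into $2\ell$ configurations and give each weight $1/2$. This is feasible for the LP. Hence $\mathrm{OPT}\ge\theta\sum_{t,i}v_t(i)$ for every choice of nonnegative values.

The incidence vectors of solutions span a down-closed polytope in $\mathbb R_{\ge0}^{\mathbb Z_3\times A}$. If the constant vector $\theta$ were outside it, a nonnegative separating vector would contradict this bound. Write the constant vector as a convex combination of solutions. ∎

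**Lemma 5.2.** *There is an absolute constant $c>0$ with the following property. For $A$ and $\ell$ as above, there is a random pair $(Z,\sigma)$, where $Z\subseteq A$ is $\ell$-packable and $\sigma$ is uniform in $\{\pm1\}^A$, such that for all $i\in A$ and $i'\in A\setminus\{i\}$:*

*(a) $\Pr(i\in Z)=\theta$;*

*(b) $\mathbb E[\sigma_i\mathbb 1_{i\in Z}]\ge c$;*

*(c) $\Pr(i\in Z,\ i'\notin Z)\ge c$.*

*Proof.* **Step 1: a half with high entropy.** Draw $\chi:A\to\mathbb Z_3$ uniformly. For each $i$, match the two elements $(t,i)$ with $t\ne\chi(i)$, and apply Lemma 5.1.

Item $i$ lies in at most two of the sets $Z_t$, and in $3\theta\ge5/4$ of them on average. So it lies in exactly two with probability at least $1/4$. In that case $\chi(i)$ is one of those two indices. Consequently, for every $B\subseteq A$, the three sets $Z_t\cap B$ have mutual information at least $\frac14\ln\frac32\cdot|B|\ge|B|/10$ with $\chi|_B$.

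Let $Z=Z_t$ for a uniformly random $t$. Then (a) holds, and $H(Z\cap B)\ge|B|/30$ for all $B$.

**Step 2: correlation with noise.** Fix $u:A\to\mathbb R_{\ge0}$ and sort $A$ by $u$. Generate $Z$ from independent uniform $\omega_i\in[0,1]$, including $i$ when $\omega_i$ is at most its conditional probability $\pi_i$. Set $\sigma_i=1$ exactly when $\omega_i\le1/2$. Then $\sigma$ is uniform, and
$$a_i:=\mathbb E[\sigma_i\mathbb 1_{i\in Z}]=\mathbb E\min(\pi_i,1-\pi_i).$$
For $z=\min(x,1-x)$ we have $h(x)\le2\sqrt z\le\frac1{60}+60z$. Using (1) and Step 1, and summing over prefixes, we get $\sum_iu_ia_i\ge c_0u(A)$ with $c_0=1/3600$.

Consider all laws of $(Z,\sigma)$ with $Z$ being $\ell$-packable, $\sigma$ uniform and (a) satisfied. They form a polytope, on which $(a_i)$ is linear. Since $u$ was arbitrary, the minimax theorem gives such a law $\nu$ with $a_i\ge c_0$ for all $i$.

**Step 3: separating pairs.** Call distinct $i,i'$ *twins* if $\Pr_\nu(i\in Z,\ i'\notin Z)<c_0/4$. By (a), this relation is symmetric, and the memberships of twins differ with probability less than $c_0/2$. Hence $\mathbb E_\nu[\sigma_{i'}\mathbb 1_{i\in Z}]\ge c_0/2$. By Bessel's inequality, $i$ has at most $4/c_0^2$ twins. The twin pairs therefore split into $d=8/c_0^2$ matchings.

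Fix one of these matchings and orient its pairs. For each pair $(i,i')$ and each $t$, match $(t,i)$ with $(t+1,i')$, and apply Lemma 5.1. Any two elements of $\mathbb Z_3$ are cyclically adjacent, so at most one $Z_t$ contains both $i$ and $i'$. For $Z=Z_t$ with $t$ uniform, each of the two items thus appears without the other with probability at least $\theta-\frac13\ge\frac1{12}$. Attach an independent uniform $\sigma$.

The uniform mixture of $\nu$ and these $d$ laws satisfies the lemma with $c=c_0/(4(d+1))$. ∎

### 5.2 Building a Sample from Halves

We write $\oplus$ for symmetric difference.

**Lemma 5.3.** *Let $\zeta>0$ and $\rho\in\{\frac12,\frac14,\dots\}$. There is a formula in $\cup$ and $\cap$, depending only on $\zeta,\rho,\theta$ and having at most $\kappa=\kappa(\zeta,\rho)$ leaves, with the following property. Given $(Z,\sigma)$ as in Lemma 5.2, one can jointly draw a $\rho$-sample $Y$ of $A$ and, for each leaf, a set distributed as $Z$, so that the value $X$ of the formula satisfies $\Pr(i\in X\oplus Y)\le\zeta$ for all $i\in A$.*

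*Proof.* It suffices to treat $\rho=1/2$. For $\rho=2^{-a}$, intersect $a$ independent repetitions with error $\zeta/a$ each.

Expand
$$f_i(\sigma)=\Pr(i\in Z\mid\sigma)=\sum_{W\subseteq A}\hat f_i(W)\prod_{k\in W}\sigma_k.$$
Then $\hat f_i(\emptyset)=\theta$, $\hat f_i(\{i\})\ge c$ and $\sum_W\hat f_i(W)^2\le1$.

Draw $\sigma$ uniformly and let $Y=\{i:\sigma_i=1\}$. Let $Q$ be the intersection of $r$ independent copies of $Z$, independent of $\sigma$. Then $\Pr(i\in Q)=\theta^r$, and by (c), $\Pr(i'\in Q\mid i\in Q)\le(1-c)^r$ for $i'\ne i$.

Let $\sigma'$ agree with $\sigma$ on $Q$ and have fresh uniform signs elsewhere. Draw $Z'$ from the law of $Z$ given the sign vector $\sigma'$. Since $\sigma'$ is uniform, $Z'$ is distributed as $Z$. Furthermore,
$$g_i(\sigma):=\Pr(i\in Z'\mid\sigma,\ i\in Q)=\sum_W\hat f_i(W)\Pr(W\subseteq Q\mid i\in Q)\prod_{k\in W}\sigma_k.$$
By Parseval's identity,
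$$\mathbb E\big(g_i(\sigma)-\theta-\hat f_i(\{i\})\sigma_i\big)^2\le(1-c)^{2r}.$$
Choose $r$, depending only on $\zeta$, so that $\sigma_i(g_i(\sigma)-\theta)\ge c/2$ with probability at least $1-\zeta/2$.

Generate $(Q,Z')$ a total of $s$ times, independently given $\sigma$. Let $X$ consist of the items lying in more than $s\theta^{r+1}$ of the sets $Q\cap Z'$. Given $\sigma$, the count for item $i$ is binomial with mean $s\theta^rg_i(\sigma)$. When $\sigma_i(g_i(\sigma)-\theta)\ge c/2$, Chebyshev's inequality bounds the probability of $i\in X\oplus Y$ by $9^r/(sc^2)$. Choose $s$ to make this at most $\zeta/2$.

Finally, a threshold of $s$ sets is a union of intersections, so the size of the formula is bounded in terms of $r$ and $s$. ∎

### 5.3 An Unpredictable Packable Set

**Lemma 5.4.** *For all $\delta,\gamma\in(0,1)$ there is $L_0$ such that the following holds for $L\ge L_0$. Let $S=[n]$ be $4^L\ell$-packable, where $\ell\ge m_0(\eta)$, and let $v_1\ge\dots\ge v_n\ge0$. There are $L\le j<2L$ and a random $(4^L\ell/2^j)$-packable set $A\subseteq S$ such that $\Pr(i\in A)=\theta^j$ for all $i$, and*
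$$\mathbb E\,v(\mathrm{pred}_\delta(A))\le\gamma\,\mathbb E\,v(A).$$

*Proof.* Assume $v(S)>0$. For each set and number of bins, fix a law as in Lemma 5.2. Start with $A_0=S$, and draw $(A_k,\sigma^k)$ from the law for $A_{k-1}$, for $k=1,\dots,2L$. Extend $\sigma^k$ to $S$ by fresh signs. Each $\sigma^k$ is uniform given the past, so these vectors are independent.

For a random set $X\subseteq S$, define
$$H_v(X)=\sum_k(v_k-v_{k+1})\,H(X\cap[k]).$$
Since $h(x)\le x\ln(1/y)+y$ for every $y>0$, subadditivity of entropy gives
$$H_v(X)\le\ln(1/y)\,\mathbb E\,v(X)+y\,v(S).\tag{3}$$
Let $e_k=H_v(A_k)/(\theta^kv(S))$. By (3) with $y=\theta^{2L}$, and since $\ln(1/\theta)<1$, we have $e_{2L}\le3L$. Hence some $L\le j<2L$ satisfies $e_{j+1}\le e_j+3$.

Put $A=A_j$, with conditional probabilities $\pi_i$, and scale $v$ so that $\mathbb E\,v(A)=1$. For any random $X\subseteq A$, jointly distributed with $A$, define
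$$\|X\|=\mathbb E\,v(X),\qquad\psi(X)=\mathbb E\sum_{i\in X}v_i\ln\frac1{\pi_i},\qquad\Delta(X)=H_v(X)-\psi(X).$$
The nearly tight sets of Section 1.3 are those with small $\Delta$.

**Claim 5.5.** *For random sets $X,X'\subseteq A$:*

*(i) if $X\subseteq X'$, then $H_v(X)\le H_v(X')+1$;*

*(ii) $H_v(X)\le2L\|X\|+1$;*

*(iii) $\Delta(X)\ge0$ and $\Delta(A)\le1$;*

*(iv) $\Delta(X\cup X')+\Delta(X\cap X')\le\Delta(X)+\Delta(X')+2$;*

*(v) $\Delta(X')\le\Delta(X)+2L\|X\oplus X'\|+3$.*

*Proof.* Part (ii) is (3) with $y=\theta^j$. For (i), (iii) and (iv), we intersect all sets with a prefix, argue there, and sum over prefixes.

For (i), if $X\subseteq X'$ then $H(X\mid X')\le\mathbb E|X'|\le\mathbb E|A|$.

For (iii), given $X$, generate a set item by item, forcing the items of $X$ and using the conditional probabilities of $A$ for the others. (On histories of probability zero, proceed arbitrarily.) Gibbs' inequality gives
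$$H(A\mid X)\le H(A)-\mathbb E\sum_{i\in X}\ln(1/\pi_i).$$
Since $H(X)\ge H(A)-H(A\mid X)$, we get $\Delta(X)\ge0$. The bound on $\Delta(A)$ follows from (1) and $h(x)\le x\ln(1/x)+x$.

For (iv), put $W=X\cap X'$. By submodularity of entropy and the argument for (i),
$$H(X\cup X')+H(W)\le H(X,W)+H(X',W)\le H(X)+H(X')+2\,\mathbb E|A|.$$
The terms $\psi$ cancel, since $\psi$ is additive.

For (v), parts (i) and (ii) give
$$H_v(X')\le H_v(X\cap X')+H_v(X'\setminus X)\le H_v(X)+2L\|X'\setminus X\|+2.$$
Parts (iii) and (ii) give $\psi(X)-\psi(X')\le\psi(X\setminus X')\le2L\|X\setminus X'\|+1$. Add the two bounds. ∎

Let $B=\mathrm{pred}_\delta(A)$. We bound its entropy from above and from below.

**Claim 5.6.** *For every $\rho\in\{\frac12,\frac14,\dots\}$, we have $H_v(B)\le4\rho L+K$, where $K$ depends only on $\rho$ and $\delta$.*

*Proof.* Let $Z$ be any set that, given $A$, is distributed as $A_{j+1}$. Then $H_v(Z)=\theta e_{j+1}\le\theta(e_j+3)$ and $\psi(Z)=\theta\psi(A)\ge\theta(e_j-1)$. So $\Delta(Z)\le2$.

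By (iii) and (iv), the function $\Delta+2$ is subadditive under both $\cup$ and $\cap$. Any formula with at most $\kappa$ such leaves therefore has $\Delta\le4\kappa$. Apply Lemma 5.3 conditionally on $A$, with $\zeta=\rho^2$, and extend its sample to $S$ by fresh coins. We get a $\rho$-sample $Y$ of $S$, independent of $A$. By (v),
$$\Delta(A\cap Y)\le4\kappa+2\rho^2L+3.\tag{4}$$

We next show that the small set $A\cap Y$ predicts $A$ almost as well as $A$ itself does. Let
$$\pi'_i=\Pr(i\in A\mid Y,\ A\cap Y\cap[i-1]),$$
and define $\psi'$ like $\psi$, using $\pi'_i$. The variable $\pi'_i$ is determined by $Y\cap[i-1]$ and $A\cap Y\cap[i-1]$, so it is independent of the event $i\in Y$. The chain rule, conditioned on $Y$, gives
$$H_v(A\cap Y)\ge\rho\sum_iv_i\,\mathbb E\,h(\pi'_i)\ge\rho\,\psi'(A).$$
As $\psi(A\cap Y)=\rho\,\psi(A)$, it follows that $\psi'(A)-\psi(A)\le\Delta(A\cap Y)/\rho$.

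Since $\Pr(i\in A\mid Y,\ A\cap[i-1])=\pi_i$ and $\ln x\le x$, we also have
$$\psi(A\setminus B)-\psi'(A\setminus B)\le\mathbb E\sum_{i\in A}v_i\frac{\pi'_i}{\pi_i}\le\sum_iv_i\,\mathbb E\pi'_i=1.$$
By the definition of $B$, $\psi(B)\le\ln(1/\delta)$. Adding the last three bounds,
$$\psi'(B)\le\Delta(A\cap Y)/\rho+\ln(1/\delta)+1.\tag{5}$$

Now intersect $A$ and $B$ with a prefix $[k]$. Since $B$ is independent of $Y$,
$$H(B)\le H(A\cap Y)+H(B\mid Y,\ A\cap Y).$$
Apply Gibbs' inequality with the distribution that gives $W\subseteq[k]$ probability $\prod_{i\in W}\pi'_i\big/\prod_{i\le k}(1+\pi'_i)$. It bounds the last term by $\mathbb E\sum_{i\in B}\ln(1/\pi'_i)+\mathbb E|A|$. Summing over prefixes and using (ii),
$$H_v(B)\le2\rho L+\psi'(B)+2.$$
The claim follows from (4) and (5). ∎

**Claim 5.7.** $\displaystyle\|B\|\le\frac{8H_v(B)+12}{c^2L}$.

*Proof.* Let $R=\{i:\sum_{k\le L}\sigma^k_i\ge cL/2\}$. This is an independent sample of $S$. By Hoeffding's inequality, its rate is at most $\exp(-c^2L/8)$. By (2) and (i),
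$$\frac{c^2L}8\,\|B\cap R\|\le H_v(B\cap R)\le H_v(B)+1.$$

Fix $i$. Given the first $k\le L$ steps, the event $i\in A$ has probability $\theta^{j-k}\mathbb 1_{i\in A_k}$. So conditioning on $i\in A$ simply conditions step $k$ on $i\in A_k$. Under this conditioning, (b) shows that $\sigma^k_i$ has mean at least $c/\theta\ge c$ given the earlier steps.

The martingale part of $\sum_{k\le L}\sigma^k_i$ has variance at most $L$. By Chebyshev's inequality, $\Pr(i\notin R\mid i\in A)\le4/(c^2L)$. Hence $\|B\setminus R\|\le4/(c^2L)$. ∎

The two claims give
$$\|B\|\le\frac{32\rho}{c^2}+\frac{8K+12}{c^2L}.$$
Choose $\rho\le\gamma c^2/64$, and then choose $L_0$ so that the second term is at most $\gamma/2$. This proves Lemma 5.4. ∎

### 5.4 Completing the Proof of Theorem 1.1

Let $p\in(0,1)$ and $\varepsilon\in(0,1/6)$. Choose the parameters in the following order:

- $q=p/r\le\varepsilon$, for some integer $r$;
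- $\delta=\varepsilon^2q$ and $\gamma=\varepsilon$;
- $L\ge L_0(\delta,\gamma)$ with $2^{-L}\le\varepsilon q$;
- $\eta\le1/6$ with $(1-\eta)^{2L}\ge1-\varepsilon$.

Let $S$ be $\ell$-packable, and round $\ell$ up to a multiple $\ell'$ of $4^L$. For large $\ell$ we have $4^Lm_0(\eta)\le\ell'\le\ell/(1-\varepsilon)$. Take $j$ and $A$ from Lemma 5.4, and let $U$ be the union of $N=\lfloor q/\theta^j\rfloor$ independent copies of $A$.

Since $(1-\varepsilon)q\le N\theta^j\le q\le\varepsilon$, each item lies in $U$ with probability at least $(1-2\varepsilon)q$. Lemma 4.1 gives a $q$-sample $Y$ of $S$ with
$$\mathbb E\,v(U\setminus Y)\le(\sqrt{\delta q}+\gamma q)\,v(S)=2\varepsilon q\,v(S).$$
Thus $\mathbb E\,v(U\cap Y)\ge(1-4\varepsilon)q\,v(S)$. The set $U\cap Y$ fits in
$$\frac{N\ell'}{2^j}\le\frac{q\ell'}{(1-\eta)^j}\le\frac{q\ell}{(1-\varepsilon)^2}$$
bins. Scaling down gives $\mathbb E\,\mathrm{LP}(S^{(q)},q\ell)\ge(1-6\varepsilon)q\,v(S)$.

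A $p$-sample splits into $r$ disjoint $q$-samples. By superadditivity, the same inequality holds with $p$ in place of $q$. As $\varepsilon$ was arbitrary, $\mathcal K$ has the sampling property. ∎

## 6 A Knapsack and Two Matroids

Here a configuration is a common independent set of two matroids with weight $w(C)\le1$. This class is hereditary, and its single bin problem has an EPTAS [10]. By Lemmas 2.2 and 3.4, Theorem 1.3 follows once we verify the sampling property.

We use Edmonds' theorem that the intersection of two matroid polytopes is integral [11], and the following rounding theorem.

**Lemma 6.1 (Chekuri, Vondrák and Zenklusen [7]).** *Let $x$ lie in the polytopes of two matroids, and let $0<\varepsilon\le1/2$. There is a random common independent set $Z$ with marginals $(1-\varepsilon)x$ such that, for all coefficients $a_i\in[0,1]$:*

- *$\Pr(a(Z)\le(1-\varepsilon)\mu)\le e^{-\mu\varepsilon^3/20}$ whenever $\mu\le\mathbb E\,a(Z)$;*
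- *$\Pr(a(Z)\ge(1+\varepsilon)\mu)\le e^{-\mu\varepsilon^3/20}$ whenever $\mu\ge\mathbb E\,a(Z)$.*

If every bin constraint is a single matroid, the configuration LP is exactly integral. To see this, apply Edmonds' theorem to the direct sum of the bins' matroids and the partition matroid that uses each item at most once. So matroids have the sampling property, by Theorem 1.1.

Fix $p$ and a small $\varepsilon$ with $1/\varepsilon\in\mathbb N$. Partition an $\ell$-packable set $S$ into $\ell$ configurations, called *rows*, and scale so that $v(S)=\ell$. We will fractionally pack expected value $(1-O(\varepsilon))p\ell$ of $S^{(p)}$ into $(1+2\varepsilon)p\ell$ bins. Scaling down then gives the sampling property.

### 6.1 Large and Small Items

Let $\lambda=1/(\varepsilon p)$ and $\gamma=\varepsilon^4/20$. At most $\varepsilon p\ell$ rows have value above $\lambda$. Give each its own bin and set it aside.

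Put $\tau_0=1$ and $\tau_{k+1}=\varepsilon/(2\lambda/\tau_k+1/\gamma)$. For some $k<1/\varepsilon$, the items with value in $(\tau_{k+1},\tau_k]$ have total value at most $\varepsilon\ell$. Discard them. Call the items above this range *large* and those below it *small*. A row has at most $d=\lfloor\lambda/\tau_k\rfloor$ large items, and a small item has value at most $\varepsilon/(2d+1/\gamma)$.

Let $r_b$ be the total weight of the small items in row $b$. Keeping this number fixed, discard the small items of that row that weigh more than $\gamma r_b$. This loses value at most $\varepsilon$ per row.

### 6.2 Homogeneous Groups

List the large items of row $b$ as $a_{b,1},a_{b,2},\dots$, and call the second index the *column*. A sequence of rows is a *homogeneous group* if:

- all its rows have the same number of large items;
- the numbers $r_b$, and the weights in each column, are monotone along the sequence;
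- in each matroid, the independence of a set of at most $d$ large items depends only on their columns and the relative order of their rows, including ties.

Let $n$ be a large constant and $K=\lceil4\lambda/\varepsilon\rceil n\ge2d$. By Ramsey's theorem, we can extract homogeneous groups of $K$ rows until boundedly many rows remain. For large $\ell$, there are at most $\varepsilon p\ell$ leftover rows. Give each its own bin.

**Lemma 6.2.** *In a homogeneous group, choose one large item from each column, all from distinct rows. The resulting set is independent in both matroids.*

*Proof.* The large items of one row are independent. Every strict order pattern arises from this pattern by repeatedly moving one item from the shared row to a new row just above it. We show that each move preserves independence.

Suppose that moving $a_{b,k}$ does not. Realize the old pattern with $d$ unused rows just above $b$, and let $D$ be its other items. The $d$ items in column $k$ of the unused rows are all spanned by $D$. Since $|D|<d$, they contain a circuit of some size $s\ge2$.

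By homogeneity, any $s$ items of column $k$ form a circuit. So $a_{b,k}$ is also spanned by $D$, contradicting the independence of the old pattern. ∎

### 6.3 Packing the Sample

Cut each group into consecutive *windows* of $n$ rows. Fix a window $W$ other than the first or last, and a row $b\in W$. For each column $k$, let $W_k$ be the adjacent window in the direction in which the weights of that column do not increase. Define $W_0$ in the same way for the numbers $r_b$. Use the same directions throughout the group.

Allocate to $W$ the items of column $k$ in $W_k$, for each $k$, and the set $P$ of small items in $W_0$. Different windows receive disjoint sets. Unallocated items lie in the first two or last two windows, so their value is at most $4n\lambda\le\varepsilon K$. Given the sample, we build a random configuration for $W$.

**Large items.** From each allocated column, choose a sampled item uniformly. Let $G$ be the resulting set. Replace it by $\emptyset$ if some column has fewer than $(1-\varepsilon)pn$ sampled items, or if two chosen items share a row. For large $n$, this happens with probability at most $\varepsilon$.

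By symmetry, each allocated large item lies in $G$ with overall probability at least $(1-\varepsilon)/n$. Given the sample, its probability is at most $1/((1-\varepsilon)pn)$. By Lemma 6.2, $G$ is independent in both matroids. By the choice of directions, $w(G)\le1-r_b$.

**Small items.** Apply the sampling property of each matroid to $P$, and let $z$ be the coordinatewise minimum of the two coverage vectors. Then $z\le\mathbb 1_{P^{(p)}}$, the vector $z/(pn)$ lies in both matroid polytopes, and $\mathbb E\,v(z)\ge(1-2\varepsilon)p\,v(P)$.

Replace $z$ by $0$ if $w(P^{(p)})>(1+\varepsilon)pnr_b$. By Chebyshev's inequality, this has probability at most $1/(\varepsilon^2pn)\le\varepsilon p$. So $\mathbb E\,v(z)\ge(1-3\varepsilon)p\,v(P)$ still holds.

Apply Lemma 6.1 to $(1-\varepsilon)z/(pn)$, obtaining $Z$. Given the sample, $Z$ has expected weight at most $r_b/(1+\varepsilon)$ and expected value $\mu=(1-\varepsilon)^2v(z)/(pn)$. Each item of $P$ has weight at most $\gamma r_b$ and value at most $\gamma\varepsilon$. Hence, with probability at least $1-2\varepsilon$,
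$$w(Z)\le r_b\qquad\text{and}\qquad v(Z)\ge(1-\varepsilon)\mu-\varepsilon.$$
The first inequality is trivial if $r_b=0$, and the second if $\mu\le\varepsilon$. Replace $Z$ by $\emptyset$ if $w(Z)>r_b$.

**Combining the two.** By augmentation in each matroid, deleting at most $2d$ items of $Z$ makes $G\cup Z$ a configuration. This loses value at most $\varepsilon$. Give the conditional distribution of this configuration total LP weight $(1-\varepsilon)pn$.

Each item is then covered at most once. The expected value obtained for $W$ is at least $(1-O(\varepsilon))p$ times the value allocated to $W$, minus $2\varepsilon pn$. The discarded and unallocated items have total value at most $3\varepsilon\ell$. Summing over all windows and all rows with their own bins, we obtain expected value $(1-O(\varepsilon))p\ell$ in at most $(1+2\varepsilon)p\ell$ bins. This proves the sampling property, and hence Theorem 1.3. ∎

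## References

1. Alon, N., Gravin, N., Pollner, T., Rubinstein, A., Wang, H., Weinberg, S.M., Zhang, Q.: A bicriterion concentration inequality and prophet inequalities for $k$-fold matroid unions. arXiv:2411.11741 (2024)
2. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Ann. Math. 194 (2021)
3. Bansal, N., Caprara, A., Sviridenko, M.: A new approximation method for set covering problems, with applications to multidimensional bin packing. SIAM J. Comput. 39 (2009)
4. Bikhchandani, S., Mamer, J.W.: Competitive equilibrium in an exchange economy with indivisibilities. J. Econ. Theory 74 (1997)
5. Călinescu, G., Chekuri, C., Pál, M., Vondrák, J.: Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. 40 (2011)
6. Carr, R., Vempala, S.: Randomized metarounding. Random Struct. Algorithms 20 (2002)
7. Chekuri, C., Vondrák, J., Zenklusen, R.: Multi-budgeted matchings and matroid intersection via dependent rounding. In: Proc. SODA (2011)
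8. Cohen, T., Kulik, A., Shachnai, H.: Improved approximation for two-dimensional vector multiple knapsack. In: Proc. ISAAC (2023)
9. Doron-Arad, I., Kulik, A., Shachnai, H.: An EPTAS for cardinality constrained multiple knapsack via iterative randomized rounding. arXiv:2308.12622 (2023)
10. Doron-Arad, I., Kulik, A., Shachnai, H.: An EPTAS for budgeted matching and budgeted matroid intersection via representative sets. arXiv:2302.05681 (2023)
11. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications (1970)
12. Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM 45 (1998)
13. Feige, U., Vondrák, J.: Approximation algorithms for allocation problems: improving the factor of $1-1/e$. In: Proc. FOCS (2006)
14. Fernandez de la Vega, W., Lueker, G.S.: Bin packing can be solved within $1+\varepsilon$ in linear time. Combinatorica 1 (1981)
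15. Fleischer, L., Goemans, M.X., Mirrokni, V.S., Sviridenko, M.: Tight approximation algorithms for maximum separable assignment problems. Math. Oper. Res. 36 (2011)
16. Ganz Rozenman, A., Kulik, A., Schwartz, R., Singh, M.: A Poisson process for submodular maximization. arXiv:2605.03071 (2026)
17. Gilmer, J.: A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055 (2022)
18. Gul, F., Stacchetti, E.: Walrasian equilibrium with gross substitutes. J. Econ. Theory 87 (1999)
19. Kontoyiannis, I., Harremoës, P., Johnson, O.: Entropy and the law of small numbers. IEEE Trans. Inf. Theory 51 (2005)
20. Kulik, A., Mnich, M., Shachnai, H.: Improved approximations for vector bin packing via iterative randomized rounding. In: Proc. FOCS (2023)
21. Marton, K.: A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory 32 (1986)
22. Pippenger, N., Spencer, J.: Asymptotic behavior of the chromatic index for hypergraphs. J. Comb. Theory A 51 (1989)
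23. Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica 37 (1969)

## A Two Examples

**Two knapsack constraints fail the sampling property.** Take $2\ell$ items of unit value and sizes $(\frac12+x,\frac12-x)$, where $x=\pm b/(10\ell)$ and $b\in[\ell]$. Two items fit in a bin of capacity $(1,1)$ exactly when their parameters sum to zero, and three never fit. The set is $\ell$-packable.

The value $\mathrm{LP}(S^{(1/2)},\ell/2)$ is at most $\ell/2$ plus the number of surviving pairs. Its expectation is thus at most $3\ell/4$, whereas $v(S)/2=\ell$. This agrees with the expectation in [9] that two-dimensional bins have no robust linear structure.

**Without samples, iterative rounding is not universal.** Let $X$ be the set of $k$-subsets of $[k^2]$. For $a\in[k^2]$, put $F_a=\{x\in X:a\in x\}$. Let $Q$ be the convex hull of the indicator vectors of these sets. It contains the constant vector $1/k$.

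Replace each $x$ by a *fibre* of $k^2$ items. A set of items is a configuration if its vector of densities in the fibres is dominated by a point of $Q$. Let $\mathcal K$ consist of all restrictions of these constraints, over all $k$.

This class has the sampling property. Bounded $k$ is trivial once $p\ell$ exceeds the number of items, so let $k$ be large. An $\ell$-packable set $S$ has density vector at most $\ell g$ for some $g\in Q$. The fibres containing at most $k$ items of $S$ fit together in one extra bin.

From each other fibre $x$, choose $\lceil(1-\varepsilon)g_xk^2\rceil$ sampled items uniformly, or all of them if there are fewer. The densities are at most $(1-\varepsilon)g_x+\varepsilon/k$, so this is a configuration. Give its distribution weight $p\ell$ and trim excess coverage. If fibre $x$ has $s_x>k$ items of $S$, the amount covered is at least the smaller of $(1-\varepsilon)ps_x$ and the number sampled. For large $k$, this has expectation at least $(1-2\varepsilon)ps_x$, as required.

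Now take all items, unit values and $k$ identical bins. Every item can be packed, by putting $k$ items of each fibre in each bin. However, whenever the remaining items form whole fibres, the LP has an optimal solution in which each configuration is a union of whole fibres from a single $F_a$. If the algorithm of [9] is given such solutions, its output lies in the fibres of $k$ sets $F_a$. These contain only a $1-1/e+o(1)$ fraction of the items.
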